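# Path bounds for infinite Markov chains: a direct proof and a correction

Claude

*Autonomous unpublished manuscript*

**Summary.** Rosenthal (1996) extended three path bounds for finite reversible Markov chains, with constants $\eta$, $K$ and $\kappa$, to countable state spaces and, under regularity conditions, to open subsets of $\mathbf R^m$. We give one short argument for both settings. It uses neither approximating chains nor Cheeger's inequality.

We obtain the countable theorem in full. On $\mathbf R^m$ we obtain the $\eta$ and $K$ bounds as stated there, under weaker hypotheses: the chain has densities apart from holding, and the edges of the paths depend on the endpoints in a $C^1$ and non-singular way off a null set. The $\kappa$ bound on $\mathbf R^m$ is false as stated, because of an extra Jacobian factor. We give a counterexample, and prove the bound with that factor removed.

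## 1. Introduction.

For a finite reversible Markov chain, a choice of paths between all pairs of states gives bounds on the rate of convergence (Jerrum and Sinclair, 1989; Diaconis and Stroock, 1991; Sinclair, 1992). Rosenthal (1996) carried three such bounds to countable spaces by a limit of finite chains (his Theorem 4). He then carried them to open subsets of $\mathbf R^m$ by a second limit, involving fine partitions and random paths (his Theorem 5, the main result).

The closest earlier work to ours is that of Yuen (2000), who obtained path bounds on $\mathbf R^m$ directly, by a change of variables. Bounds of the $K$ and $\kappa$ types then follow from the Cauchy-Schwarz argument of Diaconis and Stroock and of Sinclair. We keep both of these steps.

The harder bound is the one in $\eta$. The usual route uses the paths to bound the conductance, and then appeals to Cheeger's inequality, proved for general spaces by Lawler and Sokal (1988). That inequality needs a decomposition into level sets. It also needs a centering argument, either a splitting at the median or an optimization over shifts; see Sherlock (2018) for a streamlined version of the latter.

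Our simplification is to telescope the signed square $u|u|$ along the paths. Conductance, level sets and centering then all disappear, and the $\eta$ bound, with its original constant, becomes the single chain of inequalities (4) below. The use of signed powers to change the exponent in a Poincaré inequality is due to Matoušek (1997); see also Naor and Silberman (2011, Lemma 4.4). For $L^1$ path inequalities on finite spaces, see Saloff-Coste (1997). Our proof combines these ideas, and relies only on basic integration theory, the inverse function theorem and the change of variables formula.

One of the three bounds in Rosenthal's Theorem 5 cannot be proved as written, since it is false (Section 6.1). We prove it with a corrected constant. The other two need no change.

Section 2 reduces the problem to a Poincaré inequality. Section 3 proves that inequality and treats countable chains, and Section 4 treats chains on $\mathbf R^m$. This completes the proof. Section 5 is a supplement which improves the constant in the $\eta$ bound, and Section 6 contains two examples.

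## 2. Needed facts about reversible chains.

Let $P$ be a Markov kernel on a measurable space $\mathcal X$, reversible with respect to a probability measure $\pi$. Assume that $P(x,\cdot)\ge a\,\delta_x$ for all $x$, where $a\geq 0$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of real $L^2(\pi)$, and $W$ for the subspace of functions of mean zero. The operator $Pu(x)=\int u(y)P(x,dy)$ is a self-adjoint contraction which preserves $W$.

Let the initial distribution $\mu_0$ have density $1+u_0$ with respect to $\pi$, and put $\|\mu_0-\pi\|_{L^2(1/\pi)}=\|u_0\|$. We assume that this is finite, since otherwise our bounds say nothing. By reversibility, $\mu_k=\mu_0P^k$ has density $1+P^ku_0$.

An *edge* is a pair $e=(z,w)$ of states, and we write $\Delta u(e)=|u(z)-u(w)|$. The measure on edges
$$Q(dz,dw)=\pi(dz)\big(P(z,dw)-a\,\delta_z(dw)\big)$$
is symmetric, with both marginals equal to $(1-a)\pi$. Hence
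$$\mathcal E(u):=\frac12\int(\Delta u)^2\,dQ=\|u\|^2-\langle u,Pu\rangle, \tag{1}$$
and, since $(s+t)^2\le 2s^2+2t^2$,
$$\int\big(|u(z)|+|u(w)|\big)^2\,dQ\;\le\;4(1-a)\|u\|^2. \tag{2}$$

The following fact is standard. We use the convention $1/\infty=0$.

**Proposition 1.** *Let $0<C\le\infty$, and suppose that $\mathcal E(u)\ge\|u\|^2/C$ for all $u\in W$. Then*
$$\|\mu_k-\pi\|_{\rm var}\le\frac12\|\mu_0-\pi\|_{L^2(1/\pi)}\,\beta^k,\qquad \beta=\max\Big(1-2a,\;1-\frac1C\Big).$$

**Proof.** By (2), $\mathcal E(u)\le2(1-a)\|u\|^2$. Together with (1) and the hypothesis, this gives $|\langle u,Pu\rangle|\le\beta\|u\|^2$ on $W$. So for unit vectors $u,v\in W$,
$$4\langle Pu,v\rangle=\langle P(u+v),u+v\rangle-\langle P(u-v),u-v\rangle\le\beta\big(\|u+v\|^2+\|u-v\|^2\big)=4\beta .$$
Thus $P$ has norm at most $\beta$ on $W$, and $2\|\mu_k-\pi\|_{\rm var}=\int|P^ku_0|\,d\pi\le\|P^ku_0\|\le\beta^k\|u_0\|$. ∎

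## 3. Path bounds, and countable chains.

A *path* from $x$ to $y$ is a finite sequence of edges $\gamma=((v_0,v_1),\dots,(v_{L-1},v_L))$ with $v_0=x$ and $v_L=y$. Its length is $|\gamma|=L$. For a function $\omega$ which is positive on its edges, we put $|\gamma|_\omega=\sum_{e\in\gamma}1/\omega(e)$.

Let $X$ and $Y$ be independent with law $\pi$, and let $\gamma$ be a random path from $X$ to $Y$, empty if $X=Y$. In our applications $\gamma=\gamma_{XY}$ for a fixed family of paths $\{\gamma_{xy}\}$.

**Proposition 2.** *Let $u\in W$, and let $\eta$ and $C$ be finite constants.*

*(a) If $\mathbf E\sum_{e\in\gamma}F(e)\le\eta\int F\,dQ$ for all measurable $F\ge0$, then $\|u\|^2\le8\eta^2\,\mathcal E(u)$.*

*(b) Let $\omega$ be measurable, and positive on the edges of $\gamma$. If $\mathbf E\big[\,|\gamma|_\omega\sum_{e\in\gamma}\omega(e)F(e)\big]\le C\int F\,dQ$ for all measurable $F\ge0$, then $\|u\|^2\le C\,\mathcal E(u)$.*

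**Proof.** Since $u$ has mean zero, $\|u\|^2=\frac12\mathbf E\,(u(X)-u(Y))^2$.

(a) For all real $s$ and $t$,
$$\tfrac12(s-t)^2\;\le\;\big|\,s|s|-t|t|\,\big|\;\le\;|s-t|\,(|s|+|t|). \tag{3}$$
Indeed, if $st\ge0$, then the last two terms are equal and are at least $(s-t)^2$. If $st<0$, then the three terms are $\frac12(|s|+|t|)^2$, $s^2+t^2$ and $(|s|+|t|)^2$.

Put $g=u|u|$. Then
$$\|u\|^2\;\le\;\mathbf E\,|g(X)-g(Y)|\;\le\;\mathbf E\sum_{e\in\gamma}\Delta g(e)\;\le\;\eta\int\Delta g\,dQ\;\le\;\eta\,\sqrt{2\mathcal E(u)}\cdot2\|u\|. \tag{4}$$
The first step is the left half of (3), the second is the triangle inequality, and the third is the hypothesis. The last is the right half of (3), followed by Cauchy-Schwarz and (2). If $u\neq0$, divide by $\|u\|$ and square.

(b) By the triangle inequality and Cauchy-Schwarz,
$$(u(X)-u(Y))^2\le|\gamma|_\omega\sum_{e\in\gamma}\omega(e)\,\Delta u(e)^2 .$$
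Take expectations, and use the hypothesis with $F=(\Delta u)^2$. ∎

Now let $\mathcal X$ be countable, with at least two points and with $\pi>0$. Put $q(z,w)=\pi(z)P(z,w)$. For each $x\ne y$, let $\gamma_{xy}$ be a path from $x$ to $y$ made of distinct edges with $q(e)>0$. For a weight $A(x,y)\ge0$, define the *traffic* through $e$ by
$$T_A(e)=\sum_{\gamma_{xy}\ni e}A(x,y)\,\pi(x)\pi(y).$$
The weights $1$, $|\gamma_{xy}|$ and $|\gamma_{xy}|_q$ give the three classical constants
$$\eta=\sup_e\frac{T_1(e)}{q(e)},\qquad K=\sup_e\frac{T_{|\gamma|}(e)}{q(e)},\qquad\kappa=\sup_e\,T_{|\gamma|_q}(e), \tag{5}$$
where $e$ ranges over the edges with $q(e)>0$. The next result is Rosenthal's Theorem 4, without his assumption that the paths are "unfolding".

**Theorem 3.** *Let $P$ be a reversible chain on a countable space, with $P(x,x)\ge a$ for all $x$, and with $\pi$ and the paths as above. Then*
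$$\|\mu_k-\pi\|_{\rm var}\le\frac12\|\mu_0-\pi\|_{L^2(1/\pi)}\,\beta^k,\qquad\beta=\max\Big(1-2a,\;1-\frac1{\min(8\eta^2,K,\kappa)}\Big). \tag{6}$$

**Proof.** Deleting loops $(z,z)$ from the paths does not increase the constants, so assume there are none. Off the diagonal, $q(e)=Q(\{e\})$. Interchanging non-negative sums gives
$$\mathbf E\Big[A(X,Y)\sum_{e\in\gamma_{XY}}F(e)\Big]=\sum_eF(e)\,T_A(e).$$
So, whenever the constant concerned is finite, Proposition 2(a) applies with $\eta$, and Proposition 2(b) applies with $(\omega,C)=(1,K)$ and with $(\omega,C)=(q,\kappa)$. Now use Proposition 1. ∎

## 4. Chains on open subsets of $\mathbf R^m$.

Let $\mathcal X\subseteq\mathbf R^m$ be open, and let $\pi$ have Lebesgue density $h>0$. Suppose that
$$P(x,dy)=a_x\,\delta_x(dy)+f_x(y)\,dy,$$
with $a_x\ge a$ and with $f\geq0$ jointly measurable. Put $q(z,w)=h(z)f_z(w)$, so that $q(e)\,de\le Q(de)$.

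For each $x\ne y$, let $\gamma_{xy}$ be a path from $x$ to $y$ whose edges have $q(e)>0$. For $\ell\ge0$, let $G_\ell(x,y)$ be its edge $(v_\ell,v_{\ell+1})$. This is defined on the set $D_\ell=\{(x,y):|\gamma_{xy}|>\ell\}$. We need only one regularity condition.

**(R)** *Each $D_\ell$ is the union of a Lebesgue-null set and an open set $U_\ell$ on which $G_\ell$ is $C^1$ with non-zero Jacobian determinant.*

Write $J_{xy}(\ell)$ for the absolute value of that determinant. The maps $G_\ell$ need not be one-to-one. The traffic through $e$ is now
$$T_A(e)=\sum_{\ell\ge0}\ \sum_{\substack{(x,y)\in U_\ell\\ G_\ell(x,y)=e}}A(x,y)\,\frac{h(x)h(y)}{J_{xy}(\ell)}. \tag{7}$$

**Theorem 4.** *Let $P$ be a reversible chain of the above form, and let the paths satisfy (R). Then (6) holds, with $\eta$, $K$ and $\kappa$ given by (5) and (7).*

**Proof.** By the inverse function theorem, $U_\ell$ is covered by countably many open sets on each of which $G_\ell$ is a diffeomorphism. Partition $U_\ell$ into countably many Borel pieces, each inside one of these sets. Substituting $e=G_\ell(x,y)$ on each piece and summing, we get for measurable $A,F\ge0$ that
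$$\mathbf E\Big[A(X,Y)\sum_{e\in\gamma_{XY}}F(e)\Big]=\sum_\ell\int_{U_\ell}A(x,y)\,F(G_\ell(x,y))\,h(x)h(y)\,dx\,dy=\int F(e)\,T_A(e)\,de .$$
The traffic vanishes where $q=0$, and $q(e)\,de\le Q(de)$. Hence Propositions 2 and 1 apply with the same choices as in Theorem 3. ∎

We now compare this with Rosenthal's Theorem 5. His chains are of the above form. He assumes that the sets $D_\ell$ have $C^1$ boundaries, that each vertex of $\gamma_{xy}$ is a $C^1$ function of $(x,y)$ off finitely many $C^1$ hypersurfaces, and that the Jacobians have positive lower limits. Since hypersurfaces are null, (R) holds, with $U_\ell$ the set of interior points of $D_\ell$ near which $G_\ell$ is $C^1$.

His constants use upper and lower envelopes $\lceil\cdot\rceil$ and $\lfloor\cdot\rfloor$. These are the limits of the supremum and infimum of a function over balls shrinking to a point. Put $\underline q(z,w)=\lfloor h\rfloor(z)\lfloor f\rfloor_z(w)$ and
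$$\overline T_A(e)=\sum_{\ell\ge0}\ \sum_{\substack{(x,y)\in D_\ell\\ G_\ell(x,y)=e}}A(x,y)\,\frac{\lceil h\rceil(x)\lceil h\rceil(y)}{\lfloor J\rfloor_{xy}(\ell)} .$$
With unused edges contributing zero, his constants are
$$\overline\eta=\sup_e\frac{\overline T_1(e)}{\underline q(e)},\qquad\overline K=\sup_e\frac{\overline T_{|\gamma|}(e)}{\underline q(e)},\qquad\overline\kappa=\sup_e\overline T_B(e),$$
where
$$B(x,y)=\sum_{j<|\gamma_{xy}|}\frac{\lceil J\rceil_{xy}(j)}{\underline q(G_j(x,y))}. \tag{8}$$
His theorem asserts (6) with $\overline\eta$, $\overline K$ and $\overline\kappa$. Let $\kappa^*$ be defined like $\overline\kappa$, but with the numerators in (8) replaced by $1$, as they are in the countable case.

**Corollary 5.** *Under the hypotheses of Rosenthal's Theorem 5, the bound (6) holds with $\overline\eta$, $\overline K$ and $\kappa^*$ in place of $\eta$, $K$ and $\kappa$.*

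**Proof.** A function lies between its two envelopes, and $U_\ell\subseteq D_\ell$. Hence $\eta\le\overline\eta$, $K\le\overline K$ and $\kappa\le\kappa^*$. ∎

**Remarks.**

1. We did not use the unfolding condition, the smoothness of $\partial\mathcal X$, or any continuity or boundedness of the densities or of $a_x$.
2. If all the Jacobians are at least $1$, then $\kappa^*\le\overline\kappa$, so the original statement holds. In general it fails, by Section 6.1.
3. In continuous time, $u_t=e^{-t(I-P)}u_0$ satisfies $\frac{d}{dt}\|u_t\|^2=-2\mathcal E(u_t)$. So Theorems 3 and 4 hold with $\beta^k$ replaced by $\exp(-t/\min(8\eta^2,K,\kappa))$.

## 5. A sharper constant.

Averaging the signed square over its center improves (4) by a factor of at least four in the final bound.

**Proposition 6.** *Under the hypothesis of Proposition 2(a), we have $\|u\|^2\le2(1-a)\eta^2\,\mathcal E(u)$ for all $u\in W$. Hence $8\eta^2$ may be replaced by $2(1-a)\eta^2$ in Theorems 3 and 4.*

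**Proof.** Assume $u\ne0$. Let $\sigma(s)=s|s|$, and put
$$g(x)=\int\sigma\big(u(x)-u(y)\big)\,\pi(dy),\qquad v(x)=\int|u(x)-u(y)|\,\pi(dy).$$
Since $|u|\le v\le|u|+\|u\|$, we have $0<\|v\|<\infty$. By (3), $\Delta g(z,w)\le\Delta u(z,w)\,(v(z)+v(w))$. The last three steps of (4), with (2) applied to $v$, therefore give
$$\mathbf E\,|g(X)-g(Y)|\le\eta\sqrt{2\mathcal E(u)}\cdot2\sqrt{1-a}\,\|v\| .$$
It suffices to show that the left side equals $\|u\|^2+\|v\|^2$, since this is at least $2\|u\|\|v\|$.

Let $V_1,V_2,V_3$ be independent copies of $u(X)$. As $\sigma$ is increasing, the sign of $\sigma(V_1-V_3)-\sigma(V_2-V_3)$ does not depend on $V_3$. Hence
$$\mathbf E\,|g(X)-g(Y)|=\mathbf E\,\big|\sigma(V_1-V_3)-\sigma(V_2-V_3)\big| .$$
Conditioning on $V_3$ gives
$$\|u\|^2+\|v\|^2=\mathbf E\big[(V_1-V_3)(V_2-V_3)+|V_1-V_3|\,|V_2-V_3|\big].$$
Both integrands are symmetric in $V_1$ and $V_2$. Take three numbers with consecutive gaps $s,t\ge0$, and let the smallest, middle and largest in turn play the role of $V_3$. The first integrand takes the values $(s+t)^2-s^2$, $\;s^2+t^2$ and $(s+t)^2-t^2$. The second takes the values $2s(s+t)$, $\;0$ and $2t(s+t)$. Both triples sum to $2(s+t)^2$, so the expectations agree by exchangeability. ∎

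**Remark.** Let $\Phi=\inf_S Q(S\times S^c)/(\pi(S)\pi(S^c))$, so that $\Phi\ge1/\eta$. Lawler and Sokal (1988) bound the spectral gap below by $\Phi^2/8$, and Montenegro (2007) obtains $\Phi^2/4$ for finite chains. Sherlock (2018) states the bound $\Phi^2/2$, referring to Diaconis and Stroock for finite chains, and proves $\Phi^2/8$. We therefore claim no priority for the value of the constant in Proposition 6.

## 6. Examples.

### 6.1. A counterexample to the bound in $\overline\kappa$.

Let $\mathcal X=(0,1)$ and $h=1$, and fix an integer $N>96$. Put
$$f_x(y)=\frac N8\max\big(0,\;2-N|x-y|\big),\qquad a_x=1-\int_0^1f_x(y)\,dy .$$
This chain is reversible and irreducible. The integral of $f_x$ over $\mathbf R$ is $\frac12$, so $a=\inf_x a_x=\frac12$. Let $\mu_0$ have density $2x$. Then $u_0(x)=2x-1$ and $\|u_0\|^2=\frac13$.

Let $\gamma_{xy}$ consist of $N$ equal steps, with $v_\ell=x+\ell(y-x)/N$. Each $G_\ell$ is linear and one-to-one, with determinant
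$$\Big(1-\frac\ell N\Big)\frac{\ell+1}N-\frac\ell N\Big(1-\frac{\ell+1}N\Big)=\frac1N .$$
Each step is shorter than $1/N$, so $\underline q=q\ge N/8$ on every edge used. All the densities and holding probabilities are bounded and Lipschitz, and the paths stay within any interval containing their endpoints. Thus all the hypotheses of Rosenthal's Theorem 5 hold.

By (8), $B\le N\cdot\frac1N\cdot\frac8N=\frac8N$. The sum $\overline T_B(e)$ has at most $N$ terms, each at most $8$, so $\overline\kappa\le8N$. The bound in $\overline\kappa$ would therefore give
$$\|\mu_k-\pi\|_{\rm var}\le\frac1{2\sqrt3}\Big(1-\frac1{8N}\Big)^k. \tag{9}$$

On the other hand, $Q$ has mass $\frac12$, and $\Delta u_0\le4/N$ almost everywhere for $Q$. Hence $\mathcal E(u_0)\le4/N^2$. Put $c_k=\langle u_0,P^ku_0\rangle/\|u_0\|^2$. Then $c_1\ge1-12/N^2$ by (1), and $c_{2k}=\|P^ku_0\|^2/\|u_0\|^2\ge c_k^2$ by Cauchy-Schwarz. Since $|u_0|\le1$, whenever $k$ is a power of two we have
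$$\|\mu_k-\pi\|_{\rm var}\ge\frac12\langle u_0,P^ku_0\rangle\ge\frac16\Big(1-\frac{12}{N^2}\Big)^k .$$
As $12/N^2<1/(8N)$, this contradicts (9) for large $k$. Letting $N$ grow shows that no constant multiple of $\overline\kappa$ would serve either.

The same count gives $\overline\eta\le8N$, $\overline K\le8N^2$ and $\kappa^*\le8N^2$. So all three bounds of Corollary 5 give the correct order $N^{-2}$ for the spectral gap.

### 6.2. A two-state chain.

Let $\mathcal X=\{0,1\}$ and $P(0,1)=P(1,0)=p\in(0,1)$, with $a=1-p$ and with paths of one edge. Then $\eta=1/(2p)$. The function $u$ with values $1$ and $-1$ has $\|u\|^2=1$ and $\mathcal E(u)=2p$. Hence $2(1-a)\eta^2\mathcal E(u)=1$, and the constant in the inequality of Proposition 6 cannot be reduced.

## REFERENCES

P. Diaconis and D. Stroock (1991), Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Prob. **1**, 36–61.

M. Jerrum and A. Sinclair (1989), Approximating the permanent. SIAM J. Comput. **18**, 1149–1178.

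G.F. Lawler and A.D. Sokal (1988), Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. Trans. Amer. Math. Soc. **309**, 557–580.

J. Matoušek (1997), On embedding expanders into $\ell_p$ spaces. Israel J. Math. **102**, 189–197.

R. Montenegro (2007), Sharp edge, vertex, and mixed Cheeger type inequalities for finite Markov kernels. Electron. Comm. Prob. **12**. arXiv:math/0606167.

A. Naor and L. Silberman (2011), Poincaré inequalities, embeddings, and wild groups. Compositio Math. **147**. arXiv:1005.4084.

J.S. Rosenthal (1996), Markov chain convergence: from finite to infinite. Stoch. Proc. Appl. **62**, 55–72. (Statements and numbering here follow the revised manuscript of September 1995.)

L. Saloff-Coste (1997), Lectures on finite Markov chains. Lecture Notes in Math. **1665**, 301–413. Springer, Berlin.

C. Sherlock (2018), Reversible Markov chains: variational representations and ordering. arXiv:1809.01903.

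A. Sinclair (1992), Improved bounds for mixing rates of Markov chains and multicommodity flow. Combinatorics, Prob., Comput. **1**, 351–370.

W.K. Yuen (2000), Applications of geometric bounds to the convergence rate of Markov chains on $\mathbf R^n$. Stoch. Proc. Appl. **87**, 1–23.
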